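# Superexponential Trade-offs between Effort and Optimality Gap for the Γ-Robust Network Loading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case effort needed to solve the Γ-robust network loading problem (static routing, splittable flows) on $n$ nodes within a fixed factor $\alpha$. For branch-and-cut in the capacity space, with all robust metric inequalities and arbitrary split cuts and split disjunctions, the answer is governed by the largest number $m$ of edges in an $n$-node graph without cycles of length at most $\alpha+1$. Trees of size $2^{O(m)}$ always suffice ($2^{O(m\log n)}$ if $\alpha$ is an odd integer), and size $2^{\Omega(m)}$ is necessary for infinitely many $n$. The worst-case size is $2^{\Theta(n^2)}$ for $1<\alpha<3$ and $2^{\Theta(n^{3/2})}$ for $3<\alpha<5$. The lower bound persists if the tight robust metric inequalities of all shrunken networks with at most $\sqrt n$ nodes are given for free.

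For arbitrary algorithms, we assume that 3SAT formulas of size $N$ cannot be decided in randomized time $2^{O(N^{1-\varepsilon})}$ for any $\varepsilon>0$. The best running time for factor $\alpha$ is then $2^{n^{1+\Theta(1/\alpha)}}$, and the best exponent of $n$ for exact solution is $2$. In particular, under this assumption no constant factor can be guaranteed in time $n^{O(n)}$. All lower bounds hold even without demand uncertainty.

**Keywords:** metric inequalities, network loading, robust optimization, branch-and-cut, girth, exponential-time approximation

## 1 Introduction

Capacity in communication and transport networks is bought in whole modules. The *Network Loading Problem* (NLP) asks for the cheapest integer link capacities that can carry a given set of demands. Its feasible capacity vectors are described by *metric inequalities*, and their integer hull by *tight* metric inequalities, see Avella et al. [3].

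Claßen et al. [8] extended this description to the Γ-robust model of Bertsimas and Sim [7]. They separate *robust metric inequalities* (RMIs) in polynomial time, strengthen them by rounding, and compute tight right hand sides on shrunken networks. This solves their instances with up to 22 nodes, whereas a gap remains on a network with 50 nodes after twelve hours. It is therefore natural to ask how the effort must grow with the number $n$ of nodes, and how much is saved by accepting a gap.

Earlier work answers this only in part. In polynomial time, the NLP can be approximated within $O(\log n)$, by light spanners (Mansour and Peleg [22]) or by tree embeddings [4, 14]. Gholami and Hajiaghayi [16] obtain a ratio logarithmic in the number of commodities for much more general costs. Andrews [2] showed that uniform buy-at-bulk network design is hard to approximate within $\log^{1/4-\varepsilon}n$, unless NP has randomized quasi-polynomial algorithms. Such results do not exclude a good approximation in time $2^{O(n)}$, which suffices to enumerate all cuts, or $n^{O(n)}$, which suffices to enumerate all partitions.

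Lower bounds for branch-and-bound with general disjunctions were proved for other problems by Dadush and Tiwari [11], Dey et al. [12], and Gläser and Pfetsch [17]. We are not aware of superexponential lower bounds for network loading, or of matching bounds as a function of the gap.

**Our contribution** We show that a simple method has essentially the best possible worst-case behaviour: move the problem to a sparse spanner and solve it there. Let $\alpha\ge1$ be fixed.

1. We determine the worst-case size of a branch-and-cut tree in the capacity space that certifies the factor $\alpha$ (Theorems 3.2 and 4.1). Its logarithm is proportional to the maximum number of edges in a graph without cycles of length at most $\alpha+1$. The upper bound loses a factor $\log n$ if $\alpha$ is an odd integer. The lower bound holds for infinitely many $n$, and for all large $n$ whenever this maximum grows like a power of $n$. No complexity assumption is needed.

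2. We show that the same kind of trade-off holds for all algorithms. For every integer $r\ge1$, each factor $\alpha>2r-1$ is attainable in time $2^{O(n^{1+1/r})}$. Unless 3SAT can be decided in randomized time $2^{O(N^{1-\varepsilon})}$ for some $\varepsilon>0$, factor $\alpha$ is not attainable in time $2^{O(n^\gamma)}$ for any $\gamma<1+1/(43\alpha)$ (Theorem 5.6).

3. Under the same assumption, the right hand side of a tight metric inequality cannot be computed in time $2^{O(n^\gamma)}$ for any $\gamma<2$ (Theorem 5.1). This exponent is best possible.

Throughout, running times omit a factor polynomial in the input length, and hidden constants may depend on $\alpha$.

Section 2 introduces the model, and Section 3 gives the upper bounds. Section 4 proves the lower bound for branch-and-cut, and Section 5 those for arbitrary algorithms. Section 6 concludes.

## 2 The Γ-Robust Network Loading Problem

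Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and positive rational edge costs $\kappa_e$. Each commodity $k\in K$ has two end nodes in the same component of $G$, a nominal demand $\bar d^k\in\mathbb Q_+$, and a deviation $\hat d^k\in\mathbb Q_+$. A *static routing* splits each commodity among paths joining its end nodes. If $f^k_e$ is the fraction of commodity $k$ using $e$, the capacities $x$ must satisfy

$$\sum_{k\in K}\bar d^kf^k_e+\max_{J\subseteq K,\ |J|\le\Gamma}\ \sum_{k\in J}\hat d^kf^k_e\ \le\ x_e\qquad\forall e\in E.\tag{1}$$

Let $Q(G)$ be the set of all $x\in\mathbb R^E_+$ for which such a routing exists. The Γ-robust NLP asks for

$$\rho(G)=\min\{\kappa x: x\in Q(G)\cap\mathbb Z^E\}.$$

If $\kappa$ is a metric, $\kappa x\ge\rho(G)$ is a *tight RMI*. An instance with $\hat d=0$ is called *nominal*. All our hard instances are nominal and have metric costs. For a vector $x$ and an edge set $F$, we write $x(F)=\sum_{e\in F}x_e$.

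**Theorem 2.1** (Claßen et al. [8]). *The set $Q(G)$ is a rational polyhedron described by RMIs and nonnegativity. It is the projection of a linear system of polynomial size, and its separation problem can be solved in polynomial time.*

The next lemma covers both the deletion of edges and the shrinking of node sets.

**Lemma 2.2.** *Let $\varphi$ map the nodes of $G$ to those of a graph $H$. For every $e=uv\in E$, let $p_e$ be a possibly empty path in $H$ from $\varphi(u)$ to $\varphi(v)$. Give $H$ the images of the commodities, and define the integer matrix $\Phi$ by $(\Phi x)_{e'}=\sum_{e:\,e'\in p_e}x_e$. Then $\Phi Q(G)\subseteq Q(H)$.*

*Proof.* In every routing path, replace each edge $e$ by $p_e$ and remove cycles. The fraction of commodity $k$ on $e'$ is then at most $\sum_{e:\,e'\in p_e}f^k_e$. The left hand side of (1) is monotone and subadditive in $(f^k_e)_{k\in K}$. □

**Branch-and-cut trees** We use general branching trees as in [11, 12].

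**Definition 2.3.** A *branching tree* is a finite binary tree in which every inner node carries a split disjunction $\pi x\le\pi_0\ \vee\ \pi x\ge\pi_0+1$ with $\pi\in\mathbb Z^E$ and $\pi_0\in\mathbb Z$. Each child receives one of the two inequalities. The *atom* of a leaf is the polyhedron defined by the inequalities on its path from the root. The tree *proves* an inequality if this inequality holds on $Q(G)\cap A$ for every atom $A$. Its *size* is its number of leaves.

Let $S_\alpha(n)$ be the least number such that every instance with at most $n$ nodes has a tree of at most this size proving $\kappa x\ge\rho(G)/\alpha$.

This definition includes split cuts, cf. [6]. Scale such a cut to $ax\ge a_0$ with integer data and branch on $ax\le a_0-1\ \vee\ ax\ge a_0$. In the first child, branch on the disjunction that generates the cut. This gives two infeasible leaves. Hence, a run with $b$ branchings and $c$ split cuts yields a tree of size at most $1+b+2c$. Rounded RMIs, including rounded cutset and partition inequalities, are split cuts. So are all Chvátal-Gomory and mixed-integer rounding cuts in the capacity variables.

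**Graphs without short cycles** For an integer $t\ge1$, let $m_t(n)$ be the maximum number of edges in a simple $n$-node graph with no cycle of length at most $t+1$. The following bounds are classical, see [15]:

$$m_t(n)=\Omega(n^{1+1/t}),\qquad \tfrac12m_{2r-1}(n)\le m_{2r}(n)\le m_{2r-1}(n)=O(n^{1+1/r}).\tag{2}$$

The girth conjecture of Erdős states that $m_{2r-1}(n)=\Theta(n^{1+1/r})$. It is known for $r=1,2,3,5$.

**Theorem 2.4** (Althöfer et al. [1]). *For every integer $t\ge1$, one can find in polynomial time a spanning subgraph $H$ of $G$ with at most $m_t(n)$ edges in which the ends of every $e\in E$ are joined by a path $p_e$ of cost at most $t\kappa_e$.*

## 3 Upper Bounds

The upper bounds combine spanners, first used for the NLP in [22], with enumeration in the capacity space. We begin with a standard consequence of the flatness theorem, cf. Cook et al. [9].

**Lemma 3.1.** *If $G$ has $m$ edges, every inequality $\ell x\ge\beta$ with integer data that is valid for $Q(G)\cap\mathbb Z^E$ is proved by a tree of size $(2m)^{O(m)}$.*

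*Proof.* Increasing capacities preserves feasibility, so $\ell\ge0$. Branch on $\ell x\le\beta-1\ \vee\ \ell x\ge\beta$. Project $\{x\in Q(G):\ell x\le\beta-1\}$ onto the coordinates in the support of $\ell$. The result is a rational polytope. It has no integer point, since the other coordinates could be rounded up.

By the flatness theorem [20], a rational polytope in $\mathbb R^j$ without integer points has width $O(j^2)$ in some primitive integer direction $\pi$. Branching on $\pi$ leaves $O(j^2)$ sections $\pi x=i$ and two infeasible leaves. After a unimodular change of coordinates, each section is a polytope in $\mathbb R^{j-1}$ without integer points. The claim follows by induction. □

**Theorem 3.2.** *Let $t\ge1$ be a fixed integer.*

- *For fixed $\alpha>t$, we have $S_\alpha(n)\le2^{O(m_t(n))}$, and a solution of cost at most $\alpha\rho(G)$ can be computed deterministically in time $2^{O(m_t(n))}$.*
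- *For $\alpha=t$, we have $S_\alpha(n)\le2^{O(m_t(n)\log n)}$. The factor $\log n$ can be omitted if $t$ is even.*

*Proof.* Take $H$ from Theorem 2.4 and $\Phi$ from Lemma 2.2, with $\varphi$ the identity. Every $x\in Q(G)$ satisfies $\Phi x\in Q(H)$ and $\kappa\Phi x\le t\,\kappa x$.

Let $\alpha>t$ and $j=\lceil t/(\alpha-t)\rceil$. Restrict the capacity of each edge of $H$ to one of the sets $\{0\},\dots,\{j-1\},[j,\infty)$. This gives at most $(j+1)^{m_t(n)}$ boxes. Minimize the cost over the intersection of $Q(H)$ with each box, and let $\beta$ be the smallest value found. Rounding up the corresponding solution gives an integer solution of cost at most $(1+1/j)\beta\le\alpha\beta/t$.

Conversely, branch on the coordinates of $\Phi x$, with one leaf for each box. This tree proves $\kappa x\ge\beta/t$. Hence $\beta/t\le\rho(G)\le\alpha\beta/t$, and the first statement follows.

For $\alpha=t$, scale $\kappa$ to integers and apply Lemma 3.1 to the inequality $\kappa y\ge\rho(H)$ on $H$. After substituting $y=\Phi x$, the tree proves $t\,\kappa x\ge\rho(H)\ge\rho(G)$. If $t$ is even, we may instead apply the first statement with $t-1$ and use (2). □

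For exact solution, recall that integer feasibility for a bounded convex set in $\mathbb R^m$ with a polynomial time separation oracle can be decided in expected time $m^{O(m)}$ [10]. By Theorem 2.1 and binary search, $\rho(G)$ can thus be computed in expected time $2^{O(n^2\log n)}$.

## 4 The Size of Branch-and-Cut Trees

We now show that Theorem 3.2 cannot be improved by other disjunctions or split cuts. A small tree must put many cheap integer vectors into one atom, and we prove that their average satisfies all metric inequalities. Averaging within an atom is also used for the cross-polytope in [12].

**Theorem 4.1.** *Fix $\alpha\ge1$ and let $t=\lfloor\alpha\rfloor$. Then $S_\alpha(n)\ge2^{\Omega(m_t(n))}$ for infinitely many $n$. If $m_t(n)=\Theta(n^\gamma)$ for some $\gamma$, this holds for all sufficiently large $n$. The bound holds already for nominal instances.*

*Proof.* Let $\eta=1/(2t)$. We consider large integers $\nu$ such that, for a fixed constant $C$,

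$$m_t(s)\le C\,(s/\nu)^{1+\eta}\,m_t(\nu)\qquad\forall s\le\nu.\tag{3}$$

By (2), the sequence $m_t(\nu)/\nu^{1+\eta}$ is unbounded. Each of its infinitely many record positions satisfies (3) with $C=1$. If $m_t(n)=\Theta(n^\gamma)$, then $\gamma>1+\eta$, and all large $\nu$ satisfy (3) for a suitable $C$. Our instance has $n=\nu+1$ nodes. Deleting a node of minimum degree shows that $m_t(\nu)\ge m_t(n)/2$.

*The instance.* Let $H=(W,F)$ have $\nu$ nodes, $m=m_t(\nu)$ edges, and no cycle of length at most $t+1$. Put $D=m/\nu=\Omega(\nu^{1/t})$. Obtain $G$ by adding a hub adjacent to all of $W$. Edges in $F$ have cost $1$, and hub edges have cost $t+1$. For a small rational constant $\varepsilon>0$, place a demand $d=(1-\varepsilon)\varepsilon$ between the ends of each edge in $F$.

In an optimal integer solution, at least $m-\rho(G)$ edges of $F$ have no capacity. Their commodities use paths of cost at least $t+1$. Thus $\rho(G)\ge d(t+1)(m-\rho(G))$, and so

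$$\rho(G)\ \ge\ \frac{(1-\varepsilon)(t+1)}{1+(t+1)\varepsilon}\ \varepsilon m.\tag{4}$$

*Cheap integer vectors.* Let $z_e$, $e\in F$, be independent 0/1 variables with mean $\varepsilon$. On every hub edge, set $z_e=y:=\lceil3\varepsilon^2D\rceil$. For large $\nu$ we have $y\le4\varepsilon^2D$. For $S\subseteq W$, let $\delta(S)$ and $F[S]$ be the edges of $F$ with exactly one end and with both ends in $S$, respectively. Call $z$ *good* if

$$z(F)\le(1+\varepsilon)\varepsilon m\qquad\text{and}\qquad z(\delta(S))\ge d\,|\delta(S)|-\varepsilon^2D|S|\quad\forall S\subseteq W.\tag{5}$$

The first condition holds with probability $1-o(1)$ by Chebyshev's inequality. For the second, a sum $Z$ of independent 0/1 variables with mean $\mu$ satisfies $\mathbb E[e^{-\varepsilon Z}]\le e^{-\varepsilon(1-\varepsilon)\mu}$. Hence $\Pr[Z\le(1-\varepsilon)\mu-a]\le e^{-\varepsilon a}$. The second condition therefore fails with probability at most $\sum_{s\ge1}\nu^se^{-\varepsilon^3Ds}=o(1)$. So $z$ is good with probability at least $1/2$.

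*The average over an atom.* Choose a constant $\sigma\in(0,1)$ with $C\sigma^\eta\le\varepsilon^2$, and put $c=(\varepsilon^2\sigma/2)^2$. Consider any tree of size at most $e^{cm}/2$. Its atoms cover all integer vectors. Hence there is an atom $A$ for which the event $\mathcal E=\{z\text{ is good and }z\in A\}$ has probability at least $e^{-cm}$.

Let $\bar x=\mathbb E[z\mid\mathcal E]$. By convexity, $\bar x$ lies in $A$ and satisfies (5). For $e\in F$, define the deficit $g_e=\max\{d-\bar x_e,0\}$ and the surplus $u_e=\max\{\bar x_e-d,0\}$.

Let $X=\sum_{e:\,g_e>0}(\varepsilon-z_e)$. Then $g(F)\le\mathbb E[X\mid\mathcal E]$. Jensen's inequality and Hoeffding's lemma give

$$\exp\big(\sqrt c\;\mathbb E[X\mid\mathcal E]\big)\le\frac{\mathbb E[e^{\sqrt cX}]}{\Pr[\mathcal E]}\le e^{cm/8+cm}.$$

Hence $g(F)\le2\sqrt c\,m=\varepsilon^2\sigma m$. We claim that

$$g(F[S])\le\varepsilon^2D|S|\qquad\forall S\subseteq W.\tag{6}$$

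For $|S|\ge\sigma\nu$, this follows from the bound on $g(F)$. For $|S|<\sigma\nu$, inequality (3) gives $g(F[S])\le m_t(|S|)\le C\sigma^\eta D|S|$.

*The average is feasible.* Route $d-g_e$ units of the commodity of $e$ directly on $e$. This leaves capacity $u_e$. The remaining $g_e$ units will be routed via the hub.

To this end, give each $v\in W$ the supply $g(\delta(v))$ and let the hub be the only sink. By the max-flow min-cut theorem, these supplies can be routed if

$$2g(F[S])+g(\delta(S))\le u(\delta(S))+y|S|\qquad\forall S\subseteq W.$$

Since $g_e-u_e=d-\bar x_e$, this follows from (5) and (6). Decompose the flow into paths. For each $e\in F$, join $g_e$ units from one end of $e$ with $g_e$ units from the other end. This shows that $\bar x\in Q(G)\cap A$.

Finally,

$$\kappa\bar x\le(1+\varepsilon)\varepsilon m+(t+1)y\nu\le\big(1+(4t+5)\varepsilon\big)\,\varepsilon m.$$

As $t+1>\alpha$, inequality (4) gives $\kappa\bar x<\rho(G)/\alpha$ if $\varepsilon$ is small enough. Thus the tree does not prove $\kappa x\ge\rho(G)/\alpha$. □

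**Corollary 4.2.** *For fixed $\alpha$ in the following ranges, the worst-case size is as shown.*

| Factor | $1<\alpha<3$ | $3<\alpha<5$ | $5<\alpha<7$ | $9<\alpha<11$ |
|---|---|---|---|---|
| $\log S_\alpha(n)$ | $\Theta(n^2)$ | $\Theta(n^{3/2})$ | $\Theta(n^{4/3})$ | $\Theta(n^{6/5})$ |

*If the girth conjecture holds for $r$, then $\log S_\alpha(n)=\Theta(n^{1+1/r})$ for $2r-1<\alpha<2r+1$.*

**Tight inequalities of shrunken networks** A *shrunken network* is obtained by contracting the classes of a node partition, while keeping the commodities separate. By Lemma 2.2, an inequality $\ell y\ge\beta$ valid for its integer capacity vectors yields the valid inequality $\ell\Phi x\ge\beta$ for the original problem. Such an inequality need not be a split cut.

**Corollary 4.3.** *Let $k=k(n)$ satisfy $k^2\log k=o(m_t(n))$. Theorem 4.1 remains true if $Q(G)$ is strengthened by all valid inequalities of all shrunken networks with at most $k$ nodes. This allows $k=\sqrt n$ for every $\alpha$, and $k=o(n/\sqrt{\log n})$ for $\alpha<3$.*

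*Proof.* Finitely many of these inequalities imply all others, and we may scale them to integer data. By Lemmas 2.2 and 3.1, each is proved over $Q(G)$ by a tree of size $(2k)^{O(k^2)}$.

Take a tree that proves the bound over the strengthened relaxation. By Helly's theorem, each leaf needs at most $|E|+1$ of the added inequalities. At that leaf, branch successively on these inequalities, and attach the proof of each below its violated side. The result proves the bound over $Q(G)$. The size grows by a factor of at most $1+(|E|+1)(2k)^{O(k^2)}=2^{o(m_t(n))}$. □

Theorem 4.1 does not cover cuts that involve flow variables. Indeed, the linking inequalities $f^k_e\le x_e$ are split cuts for the flow formulation. Adding one for each $e\in F$ and its own commodity already gives the bound (4) in the linear relaxation. On these instances, $m$ cuts in the flow formulation thus achieve what takes $2^{\Omega(m)}$ steps in the capacity formulation. We next give conditional lower bounds that do not depend on the formulation.

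## 5 The Running Time of Arbitrary Algorithms

The theorems of this section are reductions from 3SAT. They become lower bounds under the following randomized version of the weak exponential time hypothesis, cf. [5].

**Hypothesis (H).** There is no $\varepsilon>0$ for which a bounded-error randomized algorithm decides 3SAT formulas of size $N$ in time $2^{O(N^{1-\varepsilon})}$. Here, the size is the number of variables and clauses.

### 5.1 Tight metric inequalities

Theorem 3.7 of [8] states that the tight right hand side is obtained by rounding if the metric is a primitive extreme ray of the metric cone. This is not true in general. The path metric of $K_{2,3}$ is such a ray for $K_5$. With demand $1/14$ between all node pairs, its fractional right hand side is $1$, while every integer solution costs at least $4$. For general metrics, we prove the following.

**Theorem 5.1.** *A 3SAT formula of size $N$ can be reduced in polynomial time to $O(N)$ computations of $\rho$ on nominal instances with metric costs and $O(\sqrt N)$ nodes. Under (H), $\rho$ cannot be computed in time $2^{O(n^\gamma)}$ for any $\gamma<2$.*

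*Proof.* The textbook reduction gives a Subset Sum instance with $O(N)$ positive numbers and a target $T$. Scale it so that the sum $\Sigma$ of all numbers satisfies $0<T\le\Sigma<1$. We build one instance for each possible cardinality $k\ge1$ of a solution.

Take node sets $U$ and $W$ of size $q=O(\sqrt N)$. Index the numbers as $a_e$, $e\in J$, by distinct edges between $U$ and $W$. Add a node $r$ adjacent to $U$, a node $s$ adjacent to $W$, and a node $o$ adjacent to $U\cup W$. An edge $e\in J$ costs $1+a_e$, and all other edges cost $1$. These costs lie in $[1,2)$ and are therefore metric. Let $A_v$ be the sum of the $a_e$ over the edges $e\in J$ at $v$. The demands are

$$d_{rs}=k-T,\qquad d_{ro}=d_{so}=T,\qquad d_e=a_e\ \ (e\in J),\qquad d_{vo}=1-A_v\ \ (v\in U\cup W).$$

Let $x$ be an integer solution and $F=\{e\in J:x_e\ge1\}$. The commodity of an edge in $J\setminus F$ uses paths with at least two edges. Summing the loads of all edges gives

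$$x(E)\ge3(k-T)+4T+(2\Sigma-a(F))+(2q-2\Sigma).$$

Hence $\kappa x\ge x(E)+a(F)\ge\beta:=3k+T+2q$.

Suppose that $\kappa x=\beta$. Then $x_e=1$ on $F$, every edge is saturated, and all paths have the minimum number of edges counted above. So an edge $e\in F$ carries all of its own commodity, and otherwise only flow from $r$ to $s$. Each path from $r$ to $s$ that is used contains exactly one edge of $F$. Therefore $|F|=a(F)+k-T$. As $|a(F)-T|<1$, we get $a(F)=T$.

Conversely, let $a(F)=T$ and $|F|=k$. Route the commodities of $F$ directly and those of $J\setminus F$ via $o$. Through each $e\in F$, send $1-a_e$ units from $r$ to $s$. Through each $v\in U$, send $\sum_{e\in F:\,v\in e}a_e$ units from $r$ to $o$, and do the same for $W$ and $s$. Route the demands $d_{vo}$ directly.

The edges of $F$ and the edges at $o$ now have load $1$. An edge $rv$ or $sv$ has load $\deg_F(v)$. These loads form an integer solution of cost $\beta$. □

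### 5.2 A sparse gap instance

For approximation, the reduction has three steps. We first build a graph of bounded degree in which only some edges have to be paid for. We then make the other edges cheap by sharing them among copies of the graph. Finally, we fold the graph onto few nodes.

Random copies and the removal of short cycles are used for related hardness proofs by Andrews [2] and Dinitz et al. [13]. Packing a formula into a dense graph is a known source of lower bounds for exact algorithms, see Kowalik and Socała [21]. The additional requirement here is that the intended paths have a length independent of the gap. This is what yields the exponent $1+\Omega(1/\alpha)$.

**Theorem 5.2** (Håstad [19], Moshkovitz and Raz [23]). *Fix a prime $p$ and $\eta>0$. A 3SAT formula of size $N$ can be transformed in polynomial time into $M\le N^{1+o(1)}$ linear equations over $\mathbb F_p$, each with exactly three variables. If the formula is satisfiable, some assignment satisfies at least $(1-\eta)M$ equations. Otherwise, no assignment satisfies more than $2M/p$.*

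This is Håstad's reduction applied to the almost linear size projection games of [23]. For fixed parameters, it produces a constant number of equations for each constraint of the game.

Fix an integer $L\ge1$ and a rational $\varepsilon\in(0,1/2)$. Put $D=\lceil6\varepsilon^{-4}\rceil$ and $\eta=\varepsilon^4/42$. Choose a prime $p$ so large that

$$\theta:=(2000\,pD)^{-1/4}\qquad\text{satisfies}\qquad\frac2p\Big(\frac D\theta\Big)^3\le\varepsilon.\tag{7}$$

This is possible because the left hand side of the inequality is proportional to $p^{-1/4}$. Two further integer constants $R$ and $\Delta$ are chosen below.

**Construction** Apply Theorem 5.2, and let variable $v$ occur in $\mu_v\ge1$ equations. A *label* is a pair $(v,c)$ with $c\in\mathbb F_p$. For each label, create a set $Z_{v,c}$ of $R\mu_v$ *paid edges*. All paid edges are pairwise node-disjoint.

For each equation, create $RD$ *gadgets*, so that there are $h=RDM$ gadgets in total. A gadget $g$ has two new terminals $s_g,t_g$ and one *route* for each of the $p^2$ solutions of its equation. To build this route, choose for each of the three labels $(v,c)$ of the solution a *block* of seven edges from $Z_{v,c}$. All choices are uniform and independent. Then join $s_g$, the 21 chosen edges, and $t_g$ in series by 22 new edges, called *connectors*. A route thus has 43 edges.

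Let $I$ be the bipartite incidence multigraph between gadgets and paid edges, with one incidence for each random choice. Delete every gadget that lies on a cycle of length at most $4L$ in $I$, including cycles of length two. Also delete every gadget adjacent to a paid edge of degree greater than $\Delta$ in $I$.

The paid edges and the surviving gadgets form a graph $G_0$ with $O(M)$ nodes and bounded degree. The routes of a surviving gadget are internally disjoint. From now on, $I$ is restricted to surviving gadgets unless stated otherwise.

A set $F$ of paid edges *serves* a surviving gadget $g$ if $s_g$ and $t_g$ are joined by a path with at most $2L$ edges, each a connector or in $F$. Such a path may bypass a missing edge through another gadget. To control this, define the *closure* $\bar F$ by repeating the following step: if six edges of a block of a surviving gadget are present, add the seventh.

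**Lemma 5.3.** *If $F$ serves $g$, then all paid edges of some route of $g$ lie in $\bar F$.*

*Proof.* For an $s_g$–$t_g$ path $P$, let $T(P)$ be the subgraph of $I$ formed by the gadgets that own a connector of $P$, together with all their incidences. Successive connectors of $P$ share a terminal or touch the same paid edge. Hence $T(P)$ is connected and contains $g$, and $P$ lies in the union of its gadgets.

Let $P$ be the path by which $F$ serves $g$. Then $T(P)$ has at most $2L$ gadgets, so it is a tree. Consider all $s_g$–$t_g$ paths $P'$ that use only connectors and edges of $\bar F$ and satisfy $T(P')\subseteq T(P)$. Choose one for which $T(P')$ has the fewest gadgets, and root $T(P')$ at $g$.

Suppose that $T(P')$ contains another gadget. Let $g'$ be a deepest one, and let the paid edge $z$ be its parent. Then $g'$ meets the other gadgets of $T(P')$ only in $z$ and its two ends. The part of $P'$ in $g'$ is therefore a path between the ends of $z$ that avoids $z$.

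Together with $z$, this path is a cycle in $g'$, and hence consists of two whole routes. So the other six edges of the block of $g'$ containing $z$ lie in $\bar F$, which implies $z\in\bar F$. Replacing the subpath by $z$ removes $g'$ from $T(P')$, a contradiction. Thus $P'$ lies in $g$ and is a route. □

**Lemma 5.4.** *For sufficiently large constants $R$ and $\Delta$, the following holds with probability at least $0.98$. At least $h/2$ gadgets survive, and:*

- *If the formula is satisfiable, some set of at most $\varepsilon^4h$ paid edges contains the paid edges of one route of every surviving gadget.*
- *If it is unsatisfiable, every set of at most $\varepsilon h$ paid edges serves at most $4\varepsilon h$ gadgets.*

*Proof.* *Deletions.* Consider $I$ before the deletions. A gadget makes $q=21p^2$ choices. A label with $r$ paid edges has $pDr$ blocks. So for a given choice, the expected number of other choices that select the same edge is at most $\lambda=7pD$. Two specified choices coincide with probability at most $1/R$.

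It follows that the expected number of cycles of length $2j$ through a given gadget is at most $q^2(\lambda q)^{j-1}/R$. The gadget is adjacent to a paid edge of degree greater than $\Delta$ with probability at most $q\lambda/\Delta$. For large $R$ and $\Delta$, it is deleted with probability at most $1/200$. By Markov's inequality, at least half of the gadgets survive with probability at least $0.99$.

*Satisfiable formulas.* Take the assignment of Theorem 5.2 and all paid edges of its labels. These are $R\sum_v\mu_v=3h/D$ edges. For each gadget of a violated equation, add the paid edges of one route. The total is at most $3h/D+21\eta h\le\varepsilon^4h$.

*Sparse labels.* Call a label with $r$ paid edges *sparse* if, for every $1\le j\le\theta r$, no set of $2j$ of these edges contains $j$ blocks. The probability that a label is not sparse is at most

$$\sum_{1\le j\le\theta r}\binom r{2j}\binom{pDr}j\Big(\frac{2j}r\Big)^{7j}\le\sum_{1\le j\le\theta r}\Big(32e^3pD\,\frac{j^4}{r^4}\Big)^j\le\sum_{j\ge1}3^{-j}\Big(\frac j{\theta r}\Big)^4=O\big((\theta R)^{-4}\big).$$

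A gadget involves $3p$ labels. For large $R$, Markov's inequality shows that with probability at least $0.99$, at most $\varepsilon h$ gadgets involve a label that is not sparse.

*Unsatisfiable formulas.* Let $|F|\le\varepsilon h$. Call a label *light* if $|F\cap Z_{v,c}|\le\theta|Z_{v,c}|$, and *heavy* otherwise.

Consider a sparse light label with $j$ edges in $F$. If $j=0$, it has no edge in $\bar F$. Otherwise, each closure step within this label adds one edge and completes a new block. After $j$ steps, we would have $2j$ edges containing $j$ blocks. So $\bar F$ has fewer than $2j$ edges of this label. By sparsity again, these contain fewer than $j$ blocks.

Summing over the labels, at most $|F|\le\varepsilon h$ gadgets have a block of a sparse light label inside $\bar F$. By Lemma 5.3, all but at most $2\varepsilon h$ served gadgets therefore belong to equations that have a solution consisting of three heavy labels. It remains to count these equations.

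Let $b_v$ be the number of heavy labels of $v$. Then $\sum_v\mu_vb_v\le|F|/(\theta R)\le\varepsilon DM/\theta$. Hence at most $\varepsilon M$ equations contain a variable with $b_v>D/\theta$.

Now give each variable, independently, a uniformly random heavy label if it has one, and an arbitrary value otherwise. Each remaining equation with a heavy solution is satisfied with probability at least $(\theta/D)^3$. By Theorem 5.2 and (7), there are at most $\varepsilon M$ such equations. Since each equation has at most $RD$ surviving gadgets, at most $4\varepsilon h$ gadgets are served. □

### 5.3 Sharing the connectors

In the NLP, connectors also have a cost. We glue many copies of $G_0$ along their connectors, in such a way that a short path gains little by visiting other copies.

**Lemma 5.5.** *For every fixed integer $B\ge2$, one can construct in polynomial time a multigraph $G_1$ that is a union of copies of $G_0$, indexed by a set $\Omega$ of constant size, with the following properties.*

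- *Each paid edge $z$ has distinct copies $(z,\omega)$, $\omega\in\Omega$. Each connector has at most $|\Omega|/B$ distinct copies.*
- *Let $F_1$ be a set of paid edges of $G_1$ and $F_\omega=\{z:(z,\omega)\in F_1\}$. If the terminals of $g$ in copy $\omega$ are joined by a path with at most $L$ edges, each a connector or in $F_1$, then $F_\omega$ serves $g$.*

*Proof.* Colour $G_0$ greedily with a constant number of colours so that distinct nodes at distance at most $L+2$ get distinct colours. Let $\mathcal W$ be the group with one generator of order $B$ for each pair of distinct colours, in which two generators commute if their pairs intersect. There are no other relations. Each connector is assigned the generator given by the colours of its ends.

The group $\mathcal W$ is a graph product of finite cyclic groups. We use two facts from Green [18]. First, the subgroup generated by a subset of the generators is presented by the relations among these generators. Second, $\mathcal W$ is residually finite: any finite set of nontrivial elements remains nontrivial in some finite quotient.

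The generators containing a given colour generate a finite abelian subgroup. Choose a finite quotient $\Omega$ of $\mathcal W$ in which every nontrivial product of at most $L+1$ elements of these subgroups remains nontrivial. It depends only on the constants.

For a node $v$, let $U_v$ be the subgroup generated by the generators of the connectors at $v$. It embeds into $\Omega$. The nodes of $G_1$ are the pairs $(v,\omega U_v)$ with $\omega\in\Omega$. Copy $\omega$ of an edge $uv$ joins $(u,\omega U_u)$ and $(v,\omega U_v)$. Parallel copies of a connector are identified. For a connector $uv$, the group $U_u\cap U_v$ contains an element of order $B$. This proves the first property.

For the second property, let the path have $k\le L$ edges and project to the walk $s_g=v_0,\dots,v_k=t_g$ in $G_0$. Let its $i$-th edge belong to copy $\omega_i$, and put $\omega_0=\omega_{k+1}=\omega$. Then $\omega_{i+1}=\omega_iu_i$ with $u_i\in U_{v_i}$ for $0\le i\le k$. The product $u_0\cdots u_k$ is trivial in $\Omega$, and hence in $\mathcal W$.

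Put $\pi_i=u_0\cdots u_{i-1}\in\mathcal W$, so that $\pi_0=\pi_{k+1}=1$. If $\pi_i=1$ and $1\le i\le k$, then $\omega_i=\omega$. In this case $v_{i-1}v_i$ is a connector or lies in $F_\omega$. It therefore suffices to prove the following claim, which yields an admissible walk with at most $2k$ edges.

*Claim.* If $i<j$, $\pi_i=\pi_{j+1}=1$, and $\pi_{i+1},\dots,\pi_j\neq1$, then $v_i$ and $v_j$ are joined by a path of at most $2(j-i)$ connectors.

Let $C$ be the graph formed by $v_i,\dots,v_j$ and all connectors incident with them. Its nodes have distinct colours. Thus, generators from different components of $C$ have disjoint colour pairs, and no relation links them. The connectors of $C$ hence generate a free product with one factor for each component, and $u_l$ lies in the factor of the component of $v_l$.

Multiply a nontrivial reduced word in a free product on the right by an element of one factor. Unless the result is trivial, its first syllable stays in the same factor. Consequently, the nontrivial elements $\pi_{i+1}=u_i,\ \pi_{i+2},\dots,\ \pi_j=u_j^{-1}$ all begin in the same factor. So $v_i$ and $v_j$ lie in the same component of $C$.

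Every edge of $C$ has an end among $v_i,\dots,v_j$. A path from $v_i$ to $v_j$ in $C$ thus has at most $2(j-i)$ edges. □

### 5.4 Folding the network

**Theorem 5.6.** *Fix $\alpha\ge1$ and $\gamma<1+1/(43\alpha)$. Suppose that a bounded-error randomized algorithm approximates $\rho$ within the factor $\alpha$ in time $2^{O(n^\gamma)}$ on nominal instances with unit costs. Then (H) is false.*

*Proof.* Let $L=\lfloor43\alpha\rfloor$. Choose $\varepsilon\le1/(L+1)$ so small that

$$(1-12\varepsilon)(L+1)>\alpha\,(43+4\varepsilon).\tag{8}$$

Construct $G_0$ and assume that the conclusions of Lemma 5.4 hold. Apply Lemma 5.5 with $B=\lceil22p^2\varepsilon^{-4}\rceil$. The graph $G_1$ has bounded degree and $n_1=\Theta(M)$ nodes. Put $h_1=h|\Omega|$. There is one terminal pair for each surviving gadget and each copy. The number $h'$ of pairs thus satisfies $h_1/2\le h'\le h_1$.

If the formula is satisfiable, take the paid edges of Lemma 5.4 in every copy, together with all connectors. These are at most $2\varepsilon^4h_1$ edges, and they join every pair by a path with 43 edges.

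If it is unsatisfiable, let $F_1$ be any set of at most $\varepsilon^2h_1$ paid edges. At most $\varepsilon|\Omega|$ copies have $|F_\omega|>\varepsilon h$. By Lemmas 5.4 and 5.5, $F_1$ and the connectors join at most $5\varepsilon h_1$ pairs by paths with at most $L$ edges.

*The folded instance.* Let $n=\lceil C_0\,n_1^{L/(L+1)}\rceil$ for a large constant $C_0$. For large formulas, $n\le n_1$. Choose a uniformly random map $\varphi$ from the nodes of $G_1$ to $\{1,\dots,n\}$. Let $G$ be the image of $G_1$ without loops and parallel edges, with unit costs. For each pair $(s,t)$ with $\varphi(s)\ne\varphi(t)$, create a commodity between these two nodes with demand $\varepsilon^3$.

Consider oriented edges $(a_1,b_1),\dots,(a_k,b_k)$ of $G_1$, where $0\le k\le L$, whose images form a simple path from $\varphi(s)$ to $\varphi(t)$. Put $b_0=s$ and $a_{k+1}=t$. An index $i$ with $b_i\ne a_{i+1}$ is a *jump*. Call the pair $(s,t)$ *spoiled* if there is such a sequence with at least one jump. This includes the case $\varphi(s)=\varphi(t)$.

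Since the image is a simple path, only sequences in which the sets $\{b_i,a_{i+1}\}$ are pairwise disjoint can occur. For a fixed such sequence with $j$ jumps, the $j$ required coincidences have probability $n^{-j}$.

The jumps cut the sequence into $j+1$ walks, of which the first starts at $s$ and the last ends at $t$. As the degree is bounded, there are $O(n_1^{j-1})$ such sequences. A pair is therefore spoiled with probability

$$O\Big(\sum_{j=1}^{L+1}\frac{n_1^{j-1}}{n^j}\Big)=O\Big(\frac{n_1^L}{n^{L+1}}\Big)=O\big(C_0^{-(L+1)}\big),$$

where the hidden constants do not depend on $C_0$. For large $C_0$, at most $\varepsilon h_1$ pairs are spoiled with probability at least $0.99$. Assume that this is the case.

*The gap.* If the formula is satisfiable, route each commodity within the image of its path with 43 edges, and round up the loads. This gives

$$\rho(G)\le43\varepsilon^3h'+2\varepsilon^4h_1\le(43+4\varepsilon)\,\varepsilon^3h'.$$

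If it is unsatisfiable, let $x$ be an integer solution. If its support has more than $\varepsilon^2h_1$ edges, its cost is at least $(L+1)\varepsilon^3h'$. Otherwise, choose one preimage in $G_1$ for each edge of the support.

For an unspoiled pair, a path with at most $L$ edges in the support lifts to a path in these preimages. So at most $6\varepsilon h_1\le12\varepsilon h'$ pairs are spoiled or have such a path. All other commodities use only paths with at least $L+1$ edges. In both cases,

$$\kappa x\ge(1-12\varepsilon)(L+1)\,\varepsilon^3h'.$$

By (8), an $\alpha$-approximation of $\rho(G)$ decides the formula whenever the construction succeeds. This happens with probability at least $0.97$. Finally, $n\le N^{L/(L+1)+o(1)}$ and $\gamma<1+1/L$. Thus $n^\gamma=O(N^{1-\varepsilon'})$ for some $\varepsilon'>0$, which contradicts (H). □

The cheap solution in this proof uses one path per commodity. Theorem 5.6 therefore also holds for unsplittable flows. For splittable flows, combining the results of Sections 3 and 5 gives the following.

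**Corollary 5.7.** *Let $\tau(\alpha)$ be the infimum of all $\gamma$ such that a bounded-error randomized algorithm approximates the Γ-robust NLP within the factor $\alpha$ in time $2^{O(n^\gamma)}$. Under (H), $\tau(1)=2$, and for every $\alpha>1$,*

$$1+\frac1{43\alpha}\ \le\ \tau(\alpha)\ \le\ 1+\frac1{\lceil(\alpha-1)/2\rceil}.$$

## 6 Conclusions

We have related the worst-case effort for Γ-robust network loading to the gap that is accepted. For branch-and-cut with split cuts in the capacity space, the relation is given by the extremal numbers of graphs without short cycles. Certifying any fixed factor below 3 can take $2^{\Omega(n^2)}$ steps, and no constant factor can be certified in $n^{O(n)}$ steps on all instances. This remains true with all tight RMIs of shrunken networks with at most $\sqrt n$ nodes. Under (H), arbitrary algorithms obey a trade-off of the same form $2^{n^{1+\Theta(1/\alpha)}}$.

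These are asymptotic worst-case statements, and they do not contradict the good performance of RMIs on real-life data. The exact value of $\tau(\alpha)$ for $\alpha>1$ remains open. So does the question whether cuts in the flow variables can improve on the girth bound for all instances.

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9:81–100, 1993.

[2] M. Andrews. Hardness of buy-at-bulk network design. In *Proceedings of FOCS*, 2004.

[3] P. Avella, S. Mattia, and A. Sassano. Metric inequalities and the network loading problem. *Discrete Optimization*, 4:103–114, 2007.

[4] B. Awerbuch and Y. Azar. Buy-at-bulk network design. In *Proceedings of FOCS*, 1997.

[5] S. Bartlmae. Inapproximability of Euclidean Steiner tree. arXiv:2611.24611, 2026.

[6] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization II. *Combinatorica*, 42, 2022.

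[7] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

[8] G. Claßen, A. M. C. A. Koster, M. Kutschka, and I. Tahiri. Robust metric inequalities for the Γ-robust network loading problem. Manuscript, RWTH Aachen University and INRIA.

[9] W. Cook, C. R. Coullard, and G. Turán. On the complexity of cutting-plane proofs. *Discrete Applied Mathematics*, 18:25–38, 1987.

[10] D. Dadush, C. Peikert, and S. Vempala. Enumerative lattice algorithms in any norm via M-ellipsoid coverings. In *Proceedings of FOCS*, 2011.

[11] D. Dadush and S. Tiwari. On the complexity of branching proofs. In *Proceedings of CCC*, 2020.

[12] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198, 2023. arXiv:2103.09807.

[13] M. Dinitz, G. Kortsarz, and R. Raz. Label cover instances with large girth and the hardness of approximating basic $k$-spanner. *ACM Transactions on Algorithms*, 12(2), 2016.

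[14] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.

[15] Z. Füredi and M. Simonovits. The history of degenerate (bipartite) extremal graph problems. In *Erdős Centennial*. Springer, 2013.

[16] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[17] M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. In *Proceedings of SODA*, 2024.

[18] E. R. Green. *Graph Products of Groups*. PhD thesis, University of Leeds, 1990.

[19] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[20] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics*, 128:577–602, 1988.

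[21] Ł. Kowalik and A. Socała. Tight lower bounds for list edge coloring. In *Proceedings of SWAT*, 2018.

[22] Y. Mansour and D. Peleg. An approximation algorithm for minimum-cost network design. Technical report, Weizmann Institute of Science, 1994.

[23] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.
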